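# Recovery Limits for Continual Learning of Dependent Tasks: Non-Forgetting Constraints, a Square-Root Barrier, and Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $T$ regression tasks share a predictor with $p$ parameters and supply $n$ samples each, experience replay has estimation error about $p/(nT)$. Peng et al. (2026) proved this for dependent tasks, allowed data-dependent task weights of ratio $W\le 1+1/(nT)$, and proposed an extension to constrained learning. We show that the rate does not extend, and we find what replaces it. On every well-conditioned linear instance with Gaussian noise and $p\le T\le e^{cp}$, learning with one non-forgetting constraint per task has error at least of order $p/(n\sqrt{p\ln T})$, however the common margin is tuned. With tolerances fixed in advance, the order is $\min\{p/n,\,1/\sqrt{n\ln T}\}$. Both bounds are attained up to constants. For arbitrary function classes and constraints of arbitrary shape, we show that the accuracy enforceable by per-task constraints is the goodness-of-fit testing radius of a single task, up to a logarithmic change in sample size. Finally, the worst-case error under data-dependent weights is $\frac1n\big(Wp/T+(W-1)^2/W\big)$, up to logarithmic factors.

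## 1 INTRODUCTION

In continual learning (CL), tasks arrive in sequence and the learner must stay accurate on the earlier ones. *Memory-based methods* add stored samples to the training loss. *Regularization-based methods* keep the new model close to an old one. *Constrained optimization methods* fit the current task subject to an upper bound on the loss of each past task (Lopez-Paz and Ranzato, 2017; Peng et al., 2023; Elenter et al., 2023).

Peng et al. (2026) study these paradigms when the inputs of each task are a transformation of earlier inputs. Their bound for replay decays as $1/T$, while existing bounds for constrained learning do not improve with $T$. They attribute the difference to the analysis, since earlier proofs treat tasks separately. Lagrange multipliers are data-dependent task weights, so they prove a $1/T$ bound for such weights and leave the constrained program itself as future work.

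**Two Obstacles.** The following examples show what stands in the way.

**Example 1.** Theorem 3 of Peng et al. (2026) requires the largest and smallest weights to have ratio at most $1+1/(nT)$. With 100 tasks of 1000 samples each, the weights must agree to within $10^{-5}$. A Lagrange multiplier, however, vanishes whenever its constraint is slack.

**Example 2.** In linear regression with orthonormal designs, the $T$ single-task estimates are independent Gaussian points around the truth. Replay returns their centroid. Constraining every excess loss by the smallest feasible common margin returns the center of their smallest enclosing ball. This center is determined by the points on the boundary, and these may be few.

**Implications for Continual Learning.** We show that both obstacles are real, even when no sample is ever discarded.

- We determine, up to constants, the best error of constrained CL in linear regression (Section 3.2). The learner effectively uses only about $\sqrt{p\ln T}$ tasks. If its tolerances are fixed in advance and $n\ge p^2\ln T$, it effectively uses one. The same theorem gives the rates of minimax regret estimation and of group distributionally robust optimization (group DRO).
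- We then allow any function class and any constraint sets computed task by task (Section 3.3). Up to a factor $\ln T$ in sample size, intersecting these sets is equivalent to goodness-of-fit testing on one task.
- Lastly, we find the cost of data-dependent weights for every ratio $W$ (Section 3.4). Up to logarithms, the $1/T$ rate survives exactly when $W-1\lesssim\min\{1,\sqrt{p/T}\}$.

## 2 PROBLEM SETUP

Section 2.1 defines the data and the learners. Section 2.2 relates them to earlier work.

### 2.1 Data Model, Weights, and Constraints

**Data Model.** We use the model of Peng et al. (2026):
$$y_t=f^*(x_t)+v_t\in\mathbb R^{d_y},\qquad x_t=g_t(x_1,\dots,x_{t-1})\quad(t>1).\tag{1}$$
The maps $g_t$ are deterministic, and $f^*=f_{\theta^*}$ belongs to $\mathcal F=\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$. Input trajectories are i.i.d. Given the inputs, the noise terms $v_{ti}$ are independent.

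**Samples and Errors.** Task $t$ stores the samples in a fixed index set $\mathcal R_t$ of size $n_t$. Put $n=\min_t n_t$ and
$$L_t(\theta)=\frac1{n_t}\sum_{i\in\mathcal R_t}\|y_{ti}-f_\theta(x_{ti})\|^2,\qquad \mathcal E_t(\theta)=\mathbb E\|f_\theta(x_t)-f^*(x_t)\|^2,\qquad \mathcal E=\frac1T\sum_t\mathcal E_t.$$

**Learners.** Weighted replay computes
$$\hat\theta_w\in\operatorname*{argmin}_{\theta\in\Theta}\sum_t w_tL_t(\theta).\tag{2}$$
Constrained learning, with $I=[T-1]$ or $I=[T]$, solves
$$\min_{\theta\in\Theta}L_T(\theta)\quad\text{subject to}\quad L_t(\theta)\le\epsilon_t+\tau\quad\forall t\in I.\tag{3}$$
We call $\epsilon_t$ the *tolerances* and $\tau\in\mathbb R$ the *margin*. The margin may depend on all the data, and even on $\theta^*$. With $I=[T]$ and the smallest feasible margin, (3) returns a solution of
$$\min_{\theta\in\Theta}\ \max_{t\in[T]}\ \big(L_t(\theta)-\epsilon_t\big).\tag{4}$$

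**Tolerances.** For linear regression we consider two types.

- *Prescribed* tolerances are chosen without seeing the labels.
- *Calibrated* tolerances are arbitrary functions of the inputs and of the $T$ single-task least-squares residual vectors. The main example is $\epsilon_t=\min_{\theta\in\mathbb R^p}L_t(\theta)$.

### 2.2 Motivation and Context

**CL Context.** Prescribed tolerances are the setting of Chamon et al. (2023). Elenter et al. (2023) discuss both prescribed levels and the best loss of a task plus a margin. Knoblauch et al. (2020) and Peng et al. (2023) describe ideal learners as intersections of per-task solution sets. The lower bounds of Knoblauch et al. (2020) and Chen et al. (2022) concern computation and memory, neither of which is restricted here.

**Robust Learning Context.** Problem (4) is group DRO when $\epsilon_t=0$ (Sagawa et al., 2020), and minimax regret estimation when $\epsilon_t=\min L_t$ (Agarwal and Zhang, 2022; Mo et al., 2024). Mo et al. (2024) describe the geometry of both in linear regression, and note that group DRO can collapse onto a group with dominant noise variance. Our tasks share both the predictor and the noise variance, so the loss of efficiency comes from sampling alone.

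## 3 THEORETICAL CONTRIBUTIONS

After stating the assumptions (Section 3.1), we treat loss constraints (Section 3.2), general constraints (Section 3.3), and data-dependent weights (Section 3.4). All proofs are in the appendix.

### 3.1 Notations and Technical Assumptions

**Notations.** We write $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

**Assumption 1 (linear tasks).** We have $f_\theta(x)=\theta^\top x$, $v_{ti}\sim\mathcal N(0,\nu^2)$, and $n_t=n\ge p$. For each design matrix $X_t\in\mathbb R^{n\times p}$, the singular values of $X_t/\sqrt n$ lie in $[1/2,2]$. The set $\Theta$ is closed and convex, and contains the ball of radius $C_0\nu\sqrt{p/n}$ around $\theta^*$, for a large absolute constant $C_0$. Probabilities are conditional on the inputs.

**Assumption 2 (equivalent tasks).** We have $d_y=1$, $v_{ti}\sim\mathcal N(0,\nu^2)$, $\mathcal R_t=[n]$, and $f(x_{ti})=f(x_{1i})$ for all $f\in\mathcal F$. The class is otherwise arbitrary. Probabilities are conditional on the inputs.

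The last equality holds when all tasks have the same inputs, or when the predictors are invariant under the transformations.

**Assumption 3 (nonlinear tasks).** The set $\Theta$ lies in a ball of radius $B$. The noise is conditionally sub-Gaussian with proxy variance $\nu^2$. For all $\theta,\theta',t$,
$$\|f_\theta(x)-f_{\theta'}(x)\|\le M(x)\|\theta-\theta'\|,\qquad \mathbb EM(x_t)^2\le M_0^2,\qquad \mathbb E\|f_\theta(x_t)-f^*(x_t)\|^4\le\kappa^2\mathcal E_t(\theta)^2.$$

Assumption 3 follows Peng et al. (2026), with the envelope $M$ replacing their Lipschitz-type conditions.

### 3.2 Recovery Limit 1: Non-Forgetting Constraints

Our main result replaces $T$ in the replay rate by an effective number of tasks $k$.

**Theorem 1.** *Suppose Assumption 1 holds and $2\le T\le e^{c_0p}$, for a small absolute constant $c_0$. Let $q=n$ for prescribed tolerances and $q=p$ for calibrated tolerances. Define*
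$$\ell=\ln\Big(e+\frac{T\sqrt q}{p}\Big),\qquad k=\min\Big\{T,\ \max\big\{1,\ p\sqrt{\ell/q}\big\}\Big\}.\tag{5}$$

*(a) Fix any tolerances of the given type. With probability at least $0.9$, simultaneously for all feasible margins $\tau$, the solution of (3) satisfies*
$$\|\hat\theta-\theta^*\|^2\ge c\,\frac{\nu^2p}{nk}.$$

*(b) Take $\epsilon_t=0$ in the prescribed case and $\epsilon_t=\min_{\mathbb R^p}L_t$ in the calibrated case. There is a margin $\tau_0$, depending only on $n,p,q,T,|I|,\nu$, for which the following holds with probability at least $0.9$. Problem (3) is feasible at $\tau_0$, and for every feasible $\tau\le\tau_0$,*
$$\|\hat\theta-\theta^*\|^2\le C\,\frac{\nu^2p}{nk}.$$

Both parts apply to (4), since it corresponds to the smallest feasible margin.

**Effective Number of Tasks.** With calibrated tolerances, $k\asymp T$ as long as $T\le\sqrt p$. Beyond that point, $k$ grows only as the square root of a logarithm. Table 1 gives the resulting errors.

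*Table 1: Order of the squared error under Assumption 1, for $p\le T\le e^{c_0p}$.*

| Learner | Error |
|---|---|
| Uniform replay | $\nu^2p/(nT)$ |
| Best calibrated constraints; minimax regret | $(\nu^2/n)\sqrt{p/\ln T}$ |
| Best prescribed constraints; group DRO | $\nu^2\min\{p/n,\ 1/\sqrt{n\ln T}\}$ |
| Current task alone | $\nu^2p/n$ |

**Role of Task Dependency.** The lower bound holds on every instance satisfying Assumption 1. This includes Gaussian versions of the benchmarks that motivate (1).

**Example 3.** Let $x_1\sim\mathcal N(0,I_p)$, and let each $x_t$ be a rotation or permutation of $x_1$. All designs then have the singular values of $X_1$. For $n\ge16p$, those of $X_1/\sqrt n$ lie in $[1/2,3/2]$ with probability at least $1-2e^{-n/32}$ (Davidson and Szarek, 2001). Also $\mathcal E(\theta)=\|\theta-\theta^*\|^2$. So Table 1 describes the average estimation error for every choice of rotations or permutations.

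**Idea of the Proof.** In suitable units, a parameter change of squared length $h=p/k$ can lower about $k$ task losses by $h$ each. Thus a point this close to $\theta^*$ can be feasible only if the margin is high enough. At such a margin, chi-square anti-concentration leaves only $O(k)$ constraints nearly tight. A Gaussian comparison inequality then supplies a direction that improves the objective and all active constraints together.

*Remark 1.* The bounds of Chamon et al. (2023), Peng et al. (2023), and Elenter et al. (2023) control each task separately and show no gain from large $T$. By Theorem 1, a sharper analysis cannot recover the $1/T$ rate for (3). In high dimension, though, constraints do gain a polynomial factor over a single task.

*Remark 2.* Some restriction on the tolerances is necessary. If $\bar\theta$ is the uniform replay solution, then $\epsilon_t=L_t(\bar\theta)$ and $\tau=0$ force $\hat\theta=\bar\theta$. Theorem 1 also does not cover tolerances evaluated at earlier iterates, or a single constraint on the sum of past losses.

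### 3.3 Recovery Limit 2: General Constraints and Goodness-of-Fit Testing

One might hope to avoid the barrier with better-shaped constraints. Under Assumption 2, identify $f$ with $(f(x_{1i}))_{i}\in\mathbb R^n$ and put $\|f\|_n^2=\|f\|^2/n$. Task $t$ then observes $y_t\sim\mathcal N(f^*,\nu^2I_n)$.

A *local rule* maps $y_t$ and private randomness to an arbitrary set $\mathcal C_t\subset\mathcal F$. The feasible set is $\mathcal K=\bigcap_{t\le T}\mathcal C_t$. We compare two radii.

- The *constraint radius* $r_{\rm con}$ is the infimum of those $r$ for which some local rules satisfy, for every $f^*\in\mathcal F$,
$$\mathbb P\big(f^*\in\mathcal K\ \text{ and }\ \|f-f^*\|_n\le r\ \ \forall f\in\mathcal K\big)\ge0.9.$$
- The *testing radius* $r_{\rm test}(\sigma)$ is the infimum of those $r$ for which every $f\in\mathcal F$ has a test as follows. From one draw of $\mathcal N(f^*,\sigma^2I_n)$ with $f^*\in\mathcal F$, it distinguishes $f^*=f$ from $\|f^*-f\|_n>r$, with both error probabilities at most $1/4$.

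**Theorem 2.** *Suppose Assumption 2 holds, and let $j=\lceil33\ln(10T)\rceil$. For every class $\mathcal F$ and every $T$,*
$$r_{\rm con}\ge r_{\rm test}(\nu/\sqrt j).$$
*Conversely, let $\varepsilon=\nu/(20T\sqrt n)$. If $\mathcal F$ contains an $\varepsilon$-net in $\|\cdot\|_n$ of size at most $e^T$, then*
$$r_{\rm con}\le r_{\rm test}(\nu\sqrt j)+\varepsilon.$$

Dividing the noise variance by $j$ amounts to multiplying the sample size by $j$. So $T$ local constraints exclude nothing that a single test with $O(n\ln T)$ samples cannot exclude. For Lipschitz classes with $p$ bounded parameters, the converse applies once $T$ exceeds $p$ by a logarithmic factor. The theorem concerns the whole feasible set, whereas Theorem 1 concerns the minimizer.

**Example 4.** For a $p$-dimensional subspace, $r_{\rm test}^2(\sigma)\gtrsim\sigma^2\sqrt p/n$. For $s$-sparse combinations of $N\ge s^3$ orthogonal features, $r_{\rm test}^2(\sigma)\gtrsim\sigma^2s\ln(N)/n$. Both bounds are in Baraud (2002). They give, respectively,
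$$r_{\rm con}^2\gtrsim\frac{\nu^2\sqrt p}{n\ln T}\qquad\text{and}\qquad r_{\rm con}^2\gtrsim\frac{\nu^2s\ln N}{n\ln T}.$$
The square-root barrier therefore persists for every shape of constraint. For sparse regression, $T$ local constraints improve on one task by a factor of at most $O(\ln T)$.

*Remark 3.* Intersection corresponds to the AND rule of distributed testing, whose weakness for uniformity testing was shown by Meir et al. (2019). For normal means, Szabó et al. (2023) study a broad family of ways to combine tests and prove a lower bound of order $\nu^2\sqrt p/(n\sqrt T)$ when $T\ln^2T\le p^2$. Theorem 2 is specific to intersection. In return, it depends only logarithmically on $T$ and holds for each function class.

### 3.4 Recovery Limit 3: Data-Dependent Weights

We return to Example 1. Let $D(a,b)=a\ln(a/b)-a+b$.

**Theorem 3.** *Let $W\ge1$.*

*(a) Suppose Assumption 3 holds. Fix $\delta\in(0,1)$ and data-independent reference weights $w^0\in(0,W]^T$. Put*
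$$H=\ln\frac3\delta+p\ln\Big(1+\frac{2BM_0Tn\sqrt{d_y}}{\delta\nu}\Big),$$
*and assume $n\ge8\kappa^2(H+\ln T)$. With probability at least $1-\delta$, simultaneously for all $w\in[0,W]^T$,*
$$\sum_tw_t\,\mathcal E_t(\hat\theta_w)\le C\frac{\nu^2}{n}\Big(WH+\sum_tD(w_t,w_t^0)\Big).\tag{6}$$
*In particular, with probability at least $1-\delta$, simultaneously for all $w\in[1,W]^T$,*
$$\mathcal E(\hat\theta_w)\le C\frac{\nu^2}{n}\Big(\frac{WH}{T}+\frac{(W-1)^2}{W}\Big).\tag{7}$$

*(b) For all $p,n\ge1$ and $T\ge2$, there are an instance satisfying Assumption 3 with $\kappa=1$ and data-dependent weights in $[1,W]$ such that, with probability at least $c$,*
$$\mathcal E(\hat\theta_w)\ge c\,\frac{\nu^2}{n}\Big(\frac{Wp}{T}+\frac{(W-1)^2}{W}\Big).$$

**Admissible Weights.** The condition $W-1\le1/(nT)$ can thus be relaxed to $W-1\le\min\{1,\sqrt{p/T}\}$, which does not involve $n$. Apart from logarithms, it cannot be relaxed further. For any fixed $W>1$, the worst-case error does not vanish as $T\to\infty$.

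*Remark 4.* Mohri et al. (2019) give bounds that are uniform over task weights, at square-root rates. Our proof of the fast rate (6) starts from the offset inequality of Liang et al. (2015), which Peng et al. (2026) also use. We add a PAC-Bayesian change of measure (Catoni, 2007) over random subsets of tasks.

## 4 CONCLUSION

Replay benefits from all $T$ tasks. Per-task constraints benefit from about $\sqrt p$ of them in linear regression, and in general they enforce only the testing radius. Data-dependent weights keep the full benefit up to deviations of order $\min\{1,\sqrt{p/T}\}$.

These results have limitations. Theorem 1 assumes Gaussian noise, well-conditioned designs, equal sample sizes, and $T\le e^{c_0p}$. Theorem 2 leaves a logarithmic gap in sample size. It remains open which rates are possible when tolerances are anchored at earlier iterates.

# Supplementary Materials

Appendices A–C prove Theorems 1–3. Appendix D states the standard facts (F1)–(F4) that they use.

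## A Proof of Theorem 1

**Normalization.** Let $v_t\in\mathbb R^n$ collect the noise of task $t$. Define
$$A_t=(X_t^\top X_t/n)^{1/2},\quad U_t=X_tA_t^{-1}/\sqrt n,\quad z_t=U_t^\top v_t/\nu,\quad \gamma_t=2A_tz_t.$$
The matrix $U_t$ has orthonormal columns. Hence $z_t\sim\mathcal N(0,I_p)$ is independent of the least-squares residual $\rho_t=(I_n-U_tU_t^\top)v_t$. With $u=\sqrt n(\theta-\theta^*)/\nu$,
$$\frac n{\nu^2}L_t(\theta)=\|z_t\|^2+\frac{\|\rho_t\|^2}{\nu^2}+\psi_t(u),\qquad \psi_t(u):=\|A_tu\|^2-\langle\gamma_t,u\rangle.$$
After rescaling $\tau$ by $n/\nu^2$, problem (3) becomes
$$\min\psi_T(u)\quad\text{subject to}\quad s_t+\psi_t(u)\le\tau\quad\forall t\in I,\qquad s_t=Q_t-b_t.\tag{8}$$
Here the $Q_t$ are independent $\chi^2_q$ variables and the $b_t$ are constants. In the prescribed case, $Q_t=\|v_t\|^2/\nu^2$. In the calibrated case, $Q_t=\|z_t\|^2$, and we condition on the residuals throughout. In part (b), $b_t=0$.

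Put $h=p/k$. We must compare $\|u\|^2$ with $h$. Note that
$$kh^2=ph,\qquad \min\{p,\sqrt{q/\ell}\}\le h\le p.$$
We have $q\ge p\ge(\ln2)/c_0$ and $\ell\le c_0q+\ln(e+\sqrt q)$. By taking $c_0$ small, we may therefore assume that $\max\{\ell,\ln(4T)\}\le q$ and that $h$ exceeds any given absolute constant. No constant below depends on $c_0$.

Let $\mathcal G$ be generated by the residuals and the norms $\|z_t\|$. The $s_t$ are $\mathcal G$-measurable. Given $\mathcal G$, the directions $z_t/\|z_t\|$ are independent and uniform. By (F1), the event
$$E_0=\{p/2\le\|z_t\|^2\le2p\ \ \forall t\}$$
has probability at least $1-2Te^{-p/16}\ge0.99$. On $E_0$ we have $\|\gamma_t\|^2\le32p$. So, for $\mathcal G$-measurable coefficients $a_t$,
$$\mathbb E\Big[\big\|\textstyle\sum_ta_t\gamma_t\big\|^2\,\Big|\,\mathcal G\Big]\le32p\sum_ta_t^2\qquad\text{on }E_0.\tag{9}$$
Finally, let $N(x)=\sum_{t\in I}\mathbb P(s_t>x)$, and let $Z$ be an independent standard normal variable. Proposition 1 and Lemma 1, used below, are proved in Appendices A.1 and A.2.

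**Proof of (a).** Define the $\mathcal G$-measurable level $\hat x$ and coefficients $a_t$ by
$$a_t=(s_t-\hat x)_+,\qquad\sum_{t\in I}a_t^2=ph.$$

*Step 1: few tasks lie near the level.* Put $Y=h+8h|Z|$. We claim that, with probability at least $0.98$,
$$S:=\sum_{t\in I}\mathbb E_Z(s_t-\hat x+Y)_+^2\le Cph.\tag{10}$$
We use the inequality
$$(s_t-\hat x+Y)_+^2\le2a_t^2+2Y^2\mathbf 1\{s_t>\hat x-Y\}.$$
If $|I|\le400k$, it gives (10) directly.

Otherwise choose $x_0$ with $N(x_0)=400k$. By Chebyshev's inequality, at least $k$ of the $s_t$ exceed $x_0$ with probability at least $0.99$. On that event, $\sum_{t\in I}(s_t-x_0+h)_+^2\ge kh^2=ph$, so $\hat x\ge x_0-h$. Consequently,
$$S\le2ph+2\,\mathbb E_Z\big[Y^2\,\#\{t\in I:s_t>x_0-h-Y\}\big].$$
By Lemma 1(i), the last term has expectation at most $802k\,\mathbb E[Y^2e^{C(h+Y)/h}]\le Ckh^2$. Markov's inequality proves the claim.

*Step 2: two further events.* Set $\alpha_t=s_t-\hat x+h$ for $t<T$. Set $\alpha_T=\sqrt{ph}$ if $T\notin I$, and $\alpha_T=\max\{\sqrt{ph},\,s_T-\hat x+h\}$ otherwise. By (10) and $h\le p$,
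$$\sum_{t\le T}\mathbb E_Z(\alpha_t+8h|Z|)_+^2\le Cph.$$
Proposition 1 gives an absolute constant $K$ and, with conditional probability at least $0.98$, a vector $d$ such that
$$\|d\|^2\le Kh,\qquad\langle\gamma_t,d\rangle\ge\alpha_t\quad\forall t\le T.\tag{11}$$
Taking $C_0\ge\sqrt K$ ensures that $d$ corresponds to a point of $\Theta$. By (9) and Markov's inequality, with conditional probability at least $0.99$,
$$\Big\|\sum_{t\in I}a_t\gamma_t\Big\|\le60p\sqrt h.\tag{12}$$
The events $E_0$, (10), (11), and (12) hold together with probability at least $0.9$, and none of them involves $\tau$. Assume them, and let $u$ solve (8).

*Step 3: low margins.* Suppose $\tau\le\hat x$. Whenever $a_t>0$, feasibility gives $a_t\le s_t-\tau\le\langle\gamma_t,u\rangle$. Multiply by $a_t$, sum over $t$, and use (12). This yields $ph\le60p\sqrt h\,\|u\|$, so $\|u\|\ge\sqrt h/60$.

*Step 4: high margins.* Suppose $\tau>\hat x$. The derivative of $\psi_t$ at $u$ along $d-u$ is
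$$D_t=-\langle\gamma_t,d\rangle-\psi_t(u)+2\langle A_tu,A_td\rangle-\|A_tu\|^2\le-\alpha_t-\psi_t(u)+8\sqrt{Kh}\,\|u\|.$$
For an active constraint, $-\psi_t(u)=s_t-\tau\le\alpha_t-h$. Hence
$$D_t\le-h+8\sqrt{Kh}\,\|u\|.$$
For the objective, $-\psi_T(u)\le6\sqrt p\,\|u\|$ and $\alpha_T\ge\sqrt{ph}$. Hence
$$D_T\le-\sqrt{ph}+(6+8\sqrt K)\sqrt p\,\|u\|.$$
If $\|u\|<\sqrt h/(6+8\sqrt K)$, all these derivatives are negative. A short step toward $d$ would then stay feasible and reduce the objective, which is a contradiction.

In both cases $\|u\|^2\ge ch$. ∎

**Proof of (b).** Suppose first that $k\le1600$. Let $\tau_0$ be the $0.99$-quantile of $\max_tQ_t$, so that $u=0$ is feasible with probability at least $0.99$. On $E_0$, the derivative of every $\psi_t$ at $u$ along $-u$ is at most $\sqrt{32p}\,\|u\|-\|u\|^2/2$. This is negative when $\|u\|^2>128p$. Every solution therefore has $\|u\|^2\le128p\le Ch$.

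Now let $k>1600$, and choose $x_1$ with $N(x_1)=k/4$. Both parts of Lemma 1 give
$$\mathbb E\sum_{t\in I}(s_t-x_1+8h|Z|)_+^2\le Ckh^2+128h^2\,\mathbb E\big[Z^2N(x_1-8h|Z|)\big]\le Cph.$$
Apply Markov's inequality and then Proposition 1 with $\alpha_t=s_t-x_1$. With probability at least $0.96$, the event $E_0$ holds and some $d$ satisfies $\|d\|^2\le Kh$ and $\langle\gamma_t,d\rangle\ge s_t-x_1$ for all $t\in I$. Here $K$ is again an absolute constant, and we take $C_0\ge\sqrt K$. This $d$ is feasible at the deterministic margin
$$\tau_0=x_1+4Kh.$$

Let $J=\{t\in I:s_t>x_1\}$. Chebyshev's inequality gives $|J|\ge k/8$ with probability at least $1-16/k\ge0.99$. In that case, by (9), the average $\bar\gamma$ of $\gamma_t$ over $J$ satisfies $\|\bar\gamma\|\le160\sqrt h$ with conditional probability at least $0.99$.

Let $u$ be feasible at some $\tau\le\tau_0$. Averaging its constraints over $J$ gives
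$$x_1-160\sqrt h\,\|u\|+\tfrac14\|u\|^2\le x_1+4Kh.$$
Thus $\|u\|^2\le Ch$. ∎

### A.1 Proposition 1 and Its Proof

Using Gordon's inequality to decide whether random linear inequalities are solvable is familiar from the perceptron problem (Stojnic, 2013). We adapt that argument to unequal covariances and conditioned norms.

**Proposition 1.** *Let $\alpha_t$ be $\mathcal G$-measurable, with $t$ ranging over a nonempty subset of $[T]$. Let $C_1\ge1$ and assume $K:=1600C_1\le h$. On the event*
$$E_0\cap\Big\{\sum_t\mathbb E_Z(\alpha_t+8h|Z|)_+^2\le C_1ph\Big\},$$
*with conditional probability at least $0.98$ given $\mathcal G$, some $d$ satisfies $\|d\|^2\le Kh$ and $\langle\gamma_t,d\rangle\ge\alpha_t$ for all $t$.*

*Proof.* Condition on $\mathcal G$, and put $r=\sqrt{Kh}\le h$. Draw independent $\chi_t\ge0$ with $\chi_t^2\sim\chi_p^2$. The vectors $\xi_t=2\chi_tA_tz_t/\|z_t\|$ are independent centered Gaussians. Their covariances satisfy $I_p\preceq4A_t^2\preceq16I_p$.

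With probability at least $0.99$, all $\chi_t^2$ lie in $[p/2,2p]$. Then $\gamma_t=\lambda_t\xi_t$ with $\lambda_t\in[1/2,2]$. Put $\beta_t=\max\{2\alpha_t,\alpha_t/2\}$, so that $\lambda_t\beta_t\ge\alpha_t$. It suffices to find $d$ with $\|d\|\le r$ and $\langle\xi_t,d\rangle\ge\beta_t$ for all $t$. By the minimax theorem, such a $d$ exists exactly when
$$\Phi:=\min_{w\in\Delta}\max_{\|d\|\le r}\sum_tw_t\big(\langle\xi_t,d\rangle-\beta_t\big)\ge0,$$
where $\Delta$ is the probability simplex.

In distribution, $\xi_t=G_t+\zeta_t$ with independent $G_t\sim\mathcal N(0,I_p)$ and $\zeta_t\sim\mathcal N(0,4A_t^2-I_p)$. Applying (F2) conditionally on the $\zeta_t$ gives $\mathbb P(\Phi<0)\le2\,\mathbb P(\phi\le0)$, where
$$\phi=\min_{w\in\Delta}\max_{\|d\|\le r}\Big[\|w\|\langle G_0,d\rangle+\|d\|\langle\eta,w\rangle+\sum_tw_t\big(\langle\zeta_t,d\rangle-\beta_t\big)\Big]$$
and $G_0,\eta$ are independent standard Gaussian vectors.

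Take $d_0=rG_0/\|G_0\|$ and put $V_t=r\eta_t+\langle\zeta_t,d_0\rangle$. By Cauchy–Schwarz,
$$\phi\ge\min_{w\in\Delta}\|w\|\big(r\|G_0\|-\|(\beta-V)_+\|\big).$$
Given $G_0$, the variable $V_t$ is a centered Gaussian with variance $4\|A_td_0\|^2\le16r^2$. Moreover, $(\beta_t+4r|Z|)_+\le2(\alpha_t+8h|Z|)_+$. Hence $\mathbb E\big[\|(\beta-V)_+\|^2\mid G_0\big]\le4C_1ph$. Markov's inequality and $\mathbb E\|G_0\|^{-2}=1/(p-2)$ now give
$$\mathbb P(\Phi<0)\le\frac{8C_1ph}{r^2(p-2)}\le\frac{16C_1}{K}=0.01.\qquad∎$$

### A.2 Lemma 1 and Its Proof

Let $Q\sim\chi_q^2$ have density $\varphi$ and tail $\bar F(x)=\mathbb P(Q>x)$.

**Lemma 1.** *(i) For all $x\in\mathbb R$ and $y\ge0$, we have $N(x-y)\le e^{Cy/h}\,(N(x)+k)$.*

*(ii) If $k>1$ and $\bar F(x_1)=k/(4|I|)$, then $\mathbb E[(Q-x_1)^2\mid Q>x_1]\le Ch^2$.*

*Proof.* (i) If $k=T$, the claim follows from $N\le T$. Otherwise $k\ge p\sqrt{\ell/q}$, so $h\le\sqrt{q/\ell}$. Put $x^*=q+4\sqrt{q\ell}$. By (F1),
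$$T\bar F(x^*)\le Te^{-\ell}\le p/\sqrt q\le k.$$
The function $-(\ln\varphi)'(x)=\frac12-\frac{q-2}{2x}$ is increasing. On $(0,x^*+h]$ it is therefore at most
$$\frac{4\sqrt{q\ell}+h+2}{2q}\le\frac72\sqrt{\frac\ell q}\le\frac4h.$$
It follows that $\bar F(x)\ge\int_x^{x+h}\varphi\ge e^{-4}h\,\varphi(x)$ for $x\le x^*$. Integrating $\varphi/\bar F$ gives $\bar F(x-y)\le e^{e^4y/h}\bar F(x)$ for these $x$. For $x>x^*$, we have $\bar F(x-y)\le\bar F(x^*-y)$. So, for all $x$,
$$\bar F(x-y)\le e^{e^4y/h}\big(\bar F(x)+\bar F(x^*)\big).$$
Apply this at $x+b_t$ and sum over $t\in I$.

(ii) Now $k\le p\sqrt{\ell/q}$, so $h\ge\sqrt{q/\ell}$. Since $\varphi$ is log-concave, $\Lambda=-\ln\bar F$ is convex. Let $\ell'=\Lambda(x_1)$, so that $\ln(2T/k)\le\ell'\le q$. From
$$T/k\ge\max\big\{1,\ (e^\ell-e)/\sqrt\ell\big\}$$
we get $\ell'\ge\max\{\ln2,\,c\ell\}$. By (F1), $x_1\le q+4\sqrt{q\ell'}$ and $\Lambda(q-3\sqrt q)\le0.12\le\ell'/2$. Convexity gives
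$$\Lambda'(x_1)\ge\frac{\ell'/2}{4\sqrt{q\ell'}+3\sqrt q}\ge c\sqrt{\frac\ell q}\ge\frac ch.$$
By convexity again, $\mathbb P(Q>x_1+y\mid Q>x_1)\le e^{-cy/h}$ for $y\ge0$. Integrating this tail proves the claim. ∎

## B Proof of Theorem 2

**From Constraints to a Test.** Take local rules that achieve radius $r$, and fix $f\in\mathcal F$. Let $\phi_t(y)$ be the probability that $f\notin\mathcal C_t$ given $y_t=y$. Put $\phi=\frac1T\sum_t\phi_t$, and write $\mathbb E_{f^*}$ for expectation under $\mathcal N(f^*,\nu^2I_n)$.

If $f^*=f$, independence gives $0.9\le\prod_t(1-\mathbb E_f\phi_t)\le e^{-T\mathbb E_f\phi}$. If $\|f^*-f\|_n>r$, then $f\notin\mathcal K$ with probability at least $0.9$, and we apply the union bound. Thus
$$\mathbb E_{f}\phi\le\frac{0.11}T,\qquad \mathbb E_{f^*}\phi\ge\frac{0.9}T\quad\text{whenever }\|f^*-f\|_n>r.\tag{13}$$

We detect this small difference by smoothing and taking a logarithm. Let $\sigma^2=\nu^2/j$ and $\tilde\sigma^2=\nu^2-\sigma^2$. For a standard Gaussian vector $G$, define
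$$P(y)=\mathbb E\phi(y+\tilde\sigma G),\qquad \eta=\frac1{10T},\qquad\Psi(y)=\ln\big(P(y)+\eta\big).$$
For a unit vector $b$, we have $\langle\nabla P(y),b\rangle=\tilde\sigma^{-1}\mathbb E[\phi(y+\tilde\sigma G)\langle G,b\rangle]$. When $P>0$, apply Jensen's inequality under the density $\phi(y+\tilde\sigma G)/P$. Since $\phi\le1$, for every $\lambda>0$,
$$\exp\big(\lambda\tilde\sigma\langle\nabla P,b\rangle/P\big)\le e^{\lambda^2/2}/P.$$
Optimizing over $\lambda$ gives $\tilde\sigma\|\nabla P\|\le P\sqrt{2\ln(1/P)}$. This also holds when $P=0$, with both sides zero.

The right side increases on $[0,\eta]$. Treating $P\le\eta$ and $P>\eta$ separately, we obtain $\tilde\sigma\|\nabla\Psi\|\le\sqrt{2\ln(10T)}$.

The test observes $Y=f^*+\sigma G'$, with $G'$ standard Gaussian. As a function of $G'$, the statistic $\Psi(Y)$ has Lipschitz constant at most $\sqrt{2\ln(10T)/(j-1)}\le1/4$. Also $\mathbb Ee^{\Psi(Y)}=\mathbb E_{f^*}\phi+\eta$. By Jensen's inequality and (F3),
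$$\ln(\mathbb E_{f^*}\phi+\eta)-\tfrac1{32}\le\mathbb E\Psi(Y)\le\ln(\mathbb E_{f^*}\phi+\eta),\qquad\operatorname{Var}\Psi(Y)\le\tfrac1{16}.$$
By (13), the mean of $\Psi(Y)+\ln T$ is at most $\ln0.21<-1.55$ under the null. It is at least $-1/32$ under every alternative. Reject when $\Psi(Y)+\ln T>-0.8$. Chebyshev's inequality bounds both errors by $1/9$, so $r_{\rm test}(\nu/\sqrt j)\le r$.

**From Tests to Constraints.** Let $r>r_{\rm test}(\nu\sqrt j)$. Task $t$ draws independent standard Gaussian vectors $G_1,\dots,G_j$, with average $\bar G$. The vectors $y_t+\nu\sqrt j\,(G_i-\bar G)$ are jointly Gaussian and uncorrelated, so they are independent draws from $\mathcal N(f^*,j\nu^2I_n)$.

For each net point, the task runs that point's test on the $j$ draws and takes a majority vote. By Hoeffding's inequality, both errors of the vote are at most $e^{-j/8}\le(10T)^{-4}$. Assign each $f\in\mathcal F$ to a nearest net point, and let $f\in\mathcal C_t$ exactly when that point is accepted.

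By Pinsker's inequality, the laws of $y_t$ under $f^*$ and under its net point are within total variation distance $1/(40T)$. Hence
$$\mathbb P(f^*\notin\mathcal K)\le T\big((10T)^{-4}+1/(40T)\big)\le0.05.$$
The probability that some net point farther than $r$ from $f^*$ is accepted by all tasks is at most $e^T(10T)^{-4T}\le0.05$. So $r_{\rm con}\le r+\varepsilon$. ∎

## C Proof of Theorem 3

**Proof of (a).** Define
$$\hat{\mathcal E}_t(\theta)=\frac1{n_t}\sum_{i\in\mathcal R_t}\|(f_\theta-f^*)(x_{ti})\|^2,\qquad \xi_t(\theta)=\frac1{n_t}\sum_{i\in\mathcal R_t}\langle v_{ti},(f_\theta-f^*)(x_{ti})\rangle,$$
$$Y_t(\theta)=\exp\Big(\frac n{32\nu^2}\big(8\xi_t(\theta)-\hat{\mathcal E}_t(\theta)\big)\Big).$$
Fix $\theta$ and condition on the inputs. The $\xi_t$ are independent and sub-Gaussian with proxy variance at most $\nu^2\hat{\mathcal E}_t/n$. So the $Y_t$ are independent and have mean at most $1$.

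Let $\varepsilon=\delta\nu/(M_0Tn\sqrt{d_y})$. Take an $\varepsilon$-net $\Theta_\varepsilon\subset\Theta$ of size at most $(1+2B/\varepsilon)^p=\delta e^H/3$. Let $\bar M_t^2$ and $\bar v_t^2$ be the sample means of $M(x_{ti})^2$ and $\|v_{ti}\|^2$, and put $\pi_t=w_t^0/(2W)$. Each of the following events has probability at least $1-\delta/3$.

1. For all $t$ and all $\theta\in\Theta_\varepsilon$, we have $\hat{\mathcal E}_t(\theta)\ge\mathcal E_t(\theta)/2$. This follows from (F4), the condition on $n$, and a union bound.
2. For all $\theta\in\Theta_\varepsilon$, we have $\prod_t\big(1-\pi_t+\pi_tY_t(\theta)\big)\le e^H$. Each product has mean at most $1$, so Markov's inequality and a union bound apply.
3. We have $R:=\sum_t\big(4\varepsilon\bar M_t\bar v_t+2\varepsilon^2\bar M_t^2\big)\le18\nu^2/n$. Indeed, $\mathbb ER\le6\delta\nu^2/n$.

Assume all three. Take any $w\in[0,W]^T$, and let $\theta'$ be a net point within $\varepsilon$ of $\hat\theta_w$. Comparing $\hat\theta_w$ with $\theta^*$ in (2) gives $\sum_tw_t\hat{\mathcal E}_t(\hat\theta_w)\le2\sum_tw_t\xi_t(\hat\theta_w)$. We also have
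$$\hat{\mathcal E}_t(\theta')\le2\hat{\mathcal E}_t(\hat\theta_w)+2\varepsilon^2\bar M_t^2,\qquad \xi_t(\hat\theta_w)\le\xi_t(\theta')+\varepsilon\bar M_t\bar v_t.$$
Therefore $\sum_tw_t\hat{\mathcal E}_t(\theta')\le4\sum_tw_t\xi_t(\theta')+WR$. Doubling this and rearranging,
$$\sum_tw_t\hat{\mathcal E}_t(\theta')\le\frac{32\nu^2}n\sum_tw_t\ln Y_t(\theta')+2WR.\tag{14}$$

Let $\operatorname{kl}$ denote Bernoulli relative entropy. Jensen's inequality gives
$$a\ln Y\le\operatorname{kl}(a\|\pi)+\ln(1-\pi+\pi Y)\qquad\text{for }a\in[0,1],\ Y>0.$$
Apply this with $a=w_t/(2W)$ and $\pi=\pi_t$. The function $z\mapsto2W\operatorname{kl}\big(\frac z{2W}\|\pi_t\big)$ vanishes, together with its derivative, at $w_t^0$. On $(0,W]$ its second derivative is $\frac1z+\frac1{2W-z}\le\frac2z$. It is therefore at most $2D(z,w_t^0)$. By event 2,
$$\sum_tw_t\ln Y_t(\theta')\le2\sum_tD(w_t,w_t^0)+2WH.\tag{15}$$
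Event 1 gives $\mathcal E_t(\hat\theta_w)\le4\hat{\mathcal E}_t(\theta')+2\varepsilon^2M_0^2$. Combining this with (14), (15), event 3, and $H\ge1$ proves (6).

For (7), take $w_t^0=W$ and use $w_t\ge1$. The inequality $\ln z\le z-1$ gives $D(w_t,W)\le(W-w_t)^2/W\le(W-1)^2/W$. ∎

**Proof of (b).** Let $x_1$ be a uniform random sign, $f_\theta(x)=x\theta\in\mathbb R^p$, $\theta^*=0$, and $v_{ti}\sim\mathcal N(0,\nu^2I_p)$. Let $\Theta$ be the centered ball of radius $\nu\sqrt{Wp/n}$, and let $\mathcal R_t=[n]$.

Let $J$ consist of the last $\lfloor T/2\rfloor$ tasks. Set $x_t=\lambda_tx_1$, where $\lambda_t=W^{-1/2}$ on $J$ and $\lambda_t=1$ elsewhere. Assumption 3 holds with $\kappa=M_0=1$.

The statistics $G_t=(\nu\sqrt n)^{-1}\sum_ix_{1i}y_{ti}$ are independent standard Gaussian vectors. Choose $w_t=W$ if $t\in J$ and the first coordinate of $G_t$ is positive. Choose $w_t=1$ otherwise.

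With $U=\sum_tw_t\lambda_tG_t$, the estimate $\hat\theta_w$ is the projection of $\frac\nu{\sqrt n}U/\sum_tw_t\lambda_t^2$ onto $\Theta$. Since $\sum_tw_t\lambda_t^2\le T$ and at least half of the $\lambda_t$ equal $1$,
$$\mathcal E(\hat\theta_w)\ge\frac12\|\hat\theta_w\|^2\ge\frac{\nu^2}{2n}\min\Big\{\frac{\|U\|^2}{T^2},\ Wp\Big\}.\tag{16}$$
The summands of $U$ are independent, and their means are nonnegative multiples of the first basis vector. Hence
$$\|\mathbb EU\|^2=|J|^2\frac{(W-1)^2}{2\pi W},\qquad\mathbb E\|U\|^2\ge\sum_{t\in J}\mathbb E\|w_t\lambda_tG_t\|^2\ge\frac{|J|Wp}2.$$
Since $w_t\lambda_t\le\sqrt W$, each coordinate of $U-\mathbb EU$ has fourth moment at most $CT^2W^2$. Thus
$$\mathbb E\|U\|^4\le C\big(\|\mathbb EU\|^4+(pTW)^2\big)\le C\big(\mathbb E\|U\|^2\big)^2.$$
By the Paley–Zygmund inequality, with probability at least $c$,
$$\frac{\|U\|^2}{T^2}\ge c\Big(\frac{Wp}T+\frac{(W-1)^2}W\Big).$$
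The expression in parentheses is at most $2Wp$, so (16) completes the proof. ∎

## D Auxiliary Facts

**(F1) Chi-square tails** (Laurent and Massart, 2000). If $Q\sim\chi_q^2$ and $x\ge0$, then
$$\mathbb P(Q\ge q+2\sqrt{qx}+2x)\le e^{-x},\qquad\mathbb P(Q\le q-2\sqrt{qx})\le e^{-x}.$$

**(F2) Gaussian min–max comparison** (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3). Let $w$ and $d$ range over compact sets, and let $F$ be continuous. Let the matrix $G$ and the vectors $G_0,\eta$ have independent standard normal entries. For every $a\in\mathbb R$,
$$\mathbb P\Big(\min_w\max_d\big[\langle d,Gw\rangle+F(w,d)\big]<a\Big)\le2\,\mathbb P\Big(\min_w\max_d\big[\|w\|\langle G_0,d\rangle+\|d\|\langle\eta,w\rangle+F(w,d)\big]\le a\Big).$$

**(F3) Gaussian concentration** (Boucheron et al., 2013). If $V$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}V\le\lambda^2$ and $\ln\mathbb Ee^{V}\le\mathbb EV+\lambda^2/2$.

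**(F4) Lower tails.** If $V_1,\dots,V_m$ are i.i.d. and nonnegative with mean $\mu>0$, then
$$\mathbb P\Big(\frac1m\sum_iV_i\le\frac\mu2\Big)\le\exp\Big(-\frac{m\mu^2}{8\,\mathbb EV_1^2}\Big).$$
This is Chernoff's bound combined with $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
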